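# Finite-State Stochastic Source Seeking Among Obstacles on the Planar Lattice Takes Exponential Worst-Case Time

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies how long a randomized robot with finite memory needs to find the minimizer of a signal among unknown obstacles. The robot moves on the planar lattice with a fixed step and has a compass and a contact sensor. Its signal reading is assumed constant on some sector of the plane, as happens for comparisons of a radial signal and for exact differences of a polyhedral convex signal. We prove that for every such robot there is $c>0$ such that, for all large $R$, the expected search time is at least $e^{cR}$ in some connected environment where the initial distance and the perimeter of each obstacle are at most $R$. The number of obstacles is unrestricted. The bound follows from a trichotomy: the robot can be trapped forever, it can be trapped for an exponential time, or it loses its drift in a periodic field of obstacles. For the two sensing models above, a memoryless rule attains $e^{O(R)}$, while a counter that takes $O(\log\log R)$ values with high probability gives polynomial expected time. The proof combines an extremal choice of corridor, Budach's theorem on labyrinths, and martingale estimates.**

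***Index Terms*—Finite automata, lower bounds, mobile robots, source seeking, stochastic systems.**

## I. Introduction

Stochastic source seekers are attractive because they store very little. The robot probes the signal near its position and takes a random step that is biased toward better readings. Obstacles put this design under strain. A strong bias holds the robot in dead ends, and a weak bias lets it wander away from the source.

Ramírez-Llanos and Martínez [1] address the difficulty by adding two ingredients to a fixed-step version of simultaneous perturbation stochastic approximation (SPSA) [2]. One is a wall-following mode. The other is a register holding the intensity at the last collision. They leave the running time open and conjecture a bound like those of bug algorithms, in terms of the initial distance and the obstacle perimeters.

The register stores a real number, whereas the modes can be selected by a finite automaton. We ask whether some combination of random probing, wall following, turn counting, and mode switching can achieve such a bound with finite memory alone. On the lattice, and under the sensing assumption of Section III, the answer is negative by an exponential margin.

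### A. Literature Review

Position-free stochastic source seeking is developed in [3]–[5]. Bug algorithms [6], [7] have path-length bounds in terms of the initial distance and the nearby obstacles. They store a position or an intensity; see the survey [8].

Budach [9] proved that no deterministic finite automaton escapes from every planar labyrinth. Randomization removes that obstruction, since a random walk covers a finite graph in polynomial expected time [10]. A source seeker in an unbounded environment must also make steady progress, and our lower bound comes from this additional requirement.

For memoryless randomized routing in convex subdivisions, Chen *et al.* [11] prove a quadratic lower bound for all rules and an exponential one for a particular rule. Dead ends are also known to slow down the standard biased walk on percolation clusters [12]. Cohen *et al.* [13] show that finite-memory scouts have infinite mean hitting times on the empty grid, but their scouts receive no signal. We are not aware of a superpolynomial lower bound for all randomized finite-state robots guided by a signal.

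Two earlier ideas inform Section IV. Bojańczyk and Colcombet [14] analyze tree-walking automata through patterns whose behavior is stable under composition. Kilibarda [15] reduces deterministic automata in labyrinths to wall-following rules.

### B. Statement of Contributions

We consider any randomized finite-state robot on $\mathbb Z^2$ whose reading is constant on a sector. Theorem 1 shows that it suffers one of three failures. Consequently, its worst-case expected time is at least $e^{cR}$ when the initial distance and each obstacle perimeter are at most $R$. The constant depends on the robot, and the number of obstacles is not bounded.

The main step is a structure theorem. For each robot we construct a corridor that acts as a filter: in networks built from it, each persistent behavior either is confined to a single line or can move in every direction at every junction.

Theorem 2 gives upper bounds for Lipschitz signals of linear growth when signal differences are measured. It shows that the exponential order is attained and that a very slowly growing memory gives polynomial time.

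## II. Preliminaries

### A. Notation

Points of $\mathbb Z^2$ are *cells*. Two cells are adjacent if they are at distance one, and a *maze* is a connected set of cells. The Euclidean norm is $\|\cdot\|$, and $w^\perp$ is $w$ rotated by a right angle. Positive constants $c,C$ may change from line to line. They may depend on the robot and the signal, but never on $R$.

### B. Walks With a Finite Phase

*Lemma 1 (Velocity and corrector):* Let $(Z_j,\phi_j)$ be a translation-invariant Markov chain on $\mathbb Z^d\times\Phi$, with $\Phi$ finite and $\|Z_{j+1}-Z_j\|=1$. Let $P$ be the kernel of the phase $\phi_j$. Suppose that
$$\bar P(\phi,\cdot)\triangleq\frac1r\sum_{i=1}^rP^i(\phi,\cdot)\ge\beta\nu\qquad\forall\phi\in\Phi\tag{1}$$
for some $\beta>0$ and a probability vector $\nu$. Then there are $v\in\mathbb R^d$ and $g:\Phi\to\mathbb R^d$, with $\|g\|\le G\triangleq2r/\beta$, such that $Z_j+g(\phi_j)-jv$ is a martingale.

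*Proof:* Let $\delta(\phi)$ be the mean step, and let $v$ be its average under the unique stationary law of $\bar P$. By (1), $\bar g=\sum_{n\ge0}\bar P^n(\delta-v)$ has norm at most $2/\beta$. The function $g=\frac1r\sum_{i=1}^r\sum_{l=0}^{i-1}P^l\bar g$ satisfies $(I-P)g=(I-\bar P)\bar g=\delta-v$. ■

We call $v$ the *velocity* of the chain.

### C. Deterministic Automata in Labyrinths

*Proposition 1 (Budach [9]):* Consider a deterministic finite automaton that walks on the free cells of $\mathbb Z^2$, has a compass, and senses which adjacent cells are free. There are a set of free cells with finite complement, and a starting cell in its unbounded component, such that the automaton visits only finitely many cells. •

## III. Problem Statement

The source is at the origin. An *environment* is a maze $\mathcal E$ containing the origin. Its *obstacles* are the components of $\mathbb Z^2\setminus\mathcal E$, where diagonal contact counts as a connection. All obstacles are finite. The *perimeter* of an obstacle is the number of lattice edges joining it to $\mathcal E$.

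A *finite-state robot* has a finite state set $Q$ and an initial state $q_0$. At $p\in\mathcal E$, it observes which adjacent cells are free and obtains a reading $\omega(p)$ of the signal $f$. It then draws a new state and either stays or moves to a free adjacent cell. The law of this draw is an arbitrary function of the current state and the two observations. Independent sensor noise can be absorbed into this law.

*Assumption 1 (On the reading):* There are $w\in\mathbb Z^2\setminus\{0\}$ and $r_0,K>0$ such that $\omega$ is constant on the sector
$$S=\{p \mid w^\top p\ge r_0+K|(w^\perp)^\top p|\}.$$

The assumption holds in the following two sensing models, where $e$ ranges over the four unit vectors.

- **(S1)** The signal is strictly increasing in each of $|p_1|$ and $|p_2|$, and $\omega(p)$ lists the signs of $f(p+e)-f(p)$. This includes every increasing radial signal.
- **(S2)** The signal is polyhedral and convex with unique minimizer $0$, and $\omega(p)$ lists the exact differences $f(p+e)-f(p)$.

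In (S1), the reading is constant on a quadrant. In (S2), one of the finitely many regions where $f$ is affine contains a sector.

Fix $\rho\ge0$, and let $T$ be the first time at which $\|p\|\le\rho$. We increase $r_0$ so that $S$ misses this ball. Our performance measure is
$$\mathcal T(R)=\sup E[T],$$
where the supremum is over environments whose obstacles each have perimeter at most $R$, and over starting cells with $\|p_0\|\le R$. Path-length bounds of the type in [6], [7] are polynomial in $R$.

## IV. Behavior in Corridors and at Junctions

In this section and the next, the reading is frozen at its value on $S$. For each maze $X$, the robot is then a Markov chain on the set $X\times Q$ of *configurations*. A *path* is a sequence of transitions of positive probability.

A robot may change its behavior on meeting a wall or a dead end, so an obvious trap need not hold it. We first construct a corridor that controls all such changes.

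### A. An Extremal Corridor

A *wire* is a finite maze $W$ whose leftmost and rightmost columns contain one cell each. These two *ports* are distinct and lie in the same row. Gluing translates of $W$ at their ports gives the wire $W^n$ and the periodic maze $W^\infty$. Identifying the two ports gives the *ring* of $W$. A *gate* is a cell that has exactly two neighbors in $W^\infty$ and lies on every route between the ports. The ports are gates.

A closed path on the ring has an integer winding number. A recurrent class of the ring is a *strand* if it contains a closed path of nonzero winding. The strand is *two-way* if both signs occur and *one-way* otherwise. Every strand visits every gate, so there are at most $|Q|$ strands.

Call $W$ *primitive* if the winding numbers in each strand have greatest common divisor one. Every wire has a primitive power: take $n$ to be a common multiple of these divisors.

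Among all pairs $(W,m)$ consisting of a primitive wire and a gate, choose one that, in order of priority,

1. minimizes the number $k$ of strands;
2. maximizes the number of states $q$ for which $(m,q)$ belongs to a strand;
3. maximizes the number of one-way strands.

Let $U_i\subseteq Q$ be the set of states of strand $i$ at $m$. Let $m_j$, $j\in\mathbb Z$, be the copies of $m$ in $W^\infty$. For a sufficiently large integer $N$, the following properties hold in $W^\infty$.

- **(P1)** From each $(m_j,q)$, a path staying within $N$ periods of $m_j$ reaches either some $\{m_{j'}\}\times U_i$ or a closed set of configurations lying within $N$ periods of $m_j$.
- **(P2)** Let $q,q'\in U_i$. Suppose strand $i$ is two-way, or is one-way with $m_{j'}$ at least $N$ periods downstream of $m_j$. Then a path joins $(m_j,q)$ to $(m_{j'},q')$ and stays within $N$ periods of the stretch between these gates.
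- **(P3)** No path in a one-way strand goes from a gate $m_j$ to the gate $N$ periods upstream.

Property (P1) holds because every configuration of the ring leads to a recurrent class. For (P2), primitivity implies that the winding numbers include all large integers of each available sign, and all integers in the two-way case. Finitely many paths and their concatenations therefore suffice. A violation of (P3) with $N\ge|Q|$ would repeat a state at two gates and give a winding of the forbidden sign.

The *bar* $B$ is a power of $W$ containing the gates $m_j$ with $|j|\le8N$. Its *center* is $m_0$. Whenever a translate of $B$ is part of a larger maze, it touches the rest of that maze only at its ports.

*Lemma 2 (Persistence of strands):* Let $W'$ be a primitive wire containing a bar whose center is a gate of $W'$. Then $W'$ has exactly $k$ strands $D_1,\dots,D_k$. For $|j|\le2N$, the set of states of $D_i$ at $m_j$ is exactly $U_i$. Moreover, $D_i$ is one-way if and only if strand $i$ is, and then both cross the bar in the same direction.

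*Proof:* Let $D$ be a strand of $W'$ and let $|j|\le4N$. The cell $m_j$ is a gate of $W'$, so $D$ visits it. The second option in (P1) is impossible, because $D$ is irreducible and also visits $m_{8N}$. Thus $D$ meets $\{m_{j'}\}\times U_i$ for some $i$ and some $|j'-j|\le N$. We say that $D$ picks $i$ at $j$.

Suppose two strands pick the same $i$, possibly at different $j$. By (P2), both contain $\{m_{6N}\}\times U_i$ or both contain $\{m_{-6N}\}\times U_i$. Hence they coincide.

By the first extremal property, $W'$ has at least $k$ strands. It therefore has exactly $k$, and each picks a single index, the same at every $j$. Name them accordingly. Applying (P2) from $j=4N$ or $j=-4N$, whichever is upstream, gives $\{m_j\}\times U_i\subseteq D_i$ for $|j|\le2N$. The second extremal property, applied to $(W',m_j)$, shows that $D_i$ has no other states there.

Consequently, a path of $D_i$ from one of these gates to another that stays between $m_{-2N}$ and $m_{2N}$ is a path of strand $i$. If strand $i$ is one-way, (P3) makes $D_i$ one-way in the same direction. By the third extremal property, no other $D_i$ is one-way. ■

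### B. Networks

Take a connected simple plane graph with all vertices of degree three, possibly with dangling edges. Draw it with horizontal and vertical segments and rational coordinates, and mark a point inside a horizontal segment of each edge. Dilate the drawing, keep the cells on it, and replace a stretch around each mark by a bar. We call the resulting maze a *network*.

The part surrounding a vertex, up to the centers of its three bars, is a *junction*. A *cap* is a finite network with a single dangling edge, lying in its unbounded face. For example, subdivide an outer edge of $K_4$ and attach a dangling edge there.

A junction with its three bars is drawn as a tree, so its ends can be continued to the outside without crossings. We may lead any two ends to the ports of a wire, and leave the third as a dead end or attach a cap to it. A primitive power of this wire is a *completion* of the junction. Lemma 2 applies to each of the two bars on its main line. The same construction works for two adjacent junctions, with caps on two of their four ends.

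Our networks use finitely many junction shapes, and the proofs use finitely many auxiliary drawings of this kind. We fix one dilation factor large enough that bars and corridors have no unintended contacts in any of them.

A *node* is a set $\{\text{center of a bar}\}\times U_i$. It is one-way or two-way according to strand $i$. At a junction, a one-way node is *incoming* if its strand points into that junction, and *outgoing* otherwise. For nodes $x,y$ on different bars of a junction, draw an *arrow* $x\to y$ if some path goes from $x$ to $y$ with no visit to a center in between.

*Lemma 3 (Arrows describe the motion):*

1. A robot that enters a junction from a node almost surely reaches a center. At the first such time it is in a node, which is the original node if the center is the same.
2. If $x\to y$, every configuration of $y$ can be reached from $x$ within the junction and its bars. Either both nodes are two-way, or $x$ is incoming and $y$ is outgoing.

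*Proof:* Consider a path from a node to the next center. Choose a completion whose main line contains the bars at both ends of the path. The path lies in one strand $D_i$ of the completion, and Lemma 2 identifies its final state. Every intermediate configuration is recurrent in the completion and so leads to a center. This proves 1).

For 2), Lemma 2 shows that $x$ and $y$ are both two-way or both one-way. The path travels $N$ periods away from the center of $x$, and later travels the last $N$ periods toward the center of $y$. By (P3), both movements are downstream in the one-way case. By (P2), the last movement can be replaced by one ending in any configuration of $y$. ■

A robot that stays at a center also stays in its node, by Lemma 2. The next lemma is the structural basis of the lower bound.

*Lemma 4 (Structure of junctions):* At every junction, the arrows partition the nodes into groups of three kinds:

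- an incoming and an outgoing node joined by one arrow;
- a strongly connected pair of two-way nodes on different bars;
- a strongly connected triple of two-way nodes, one on each bar.

A node belongs to a triple at one end of its bar if and only if it does at the other end. If a cap is attached to that bar, a robot entering the cap from such a node returns to the same node almost surely.

*Proof:* Let the junction be $J$, with bars $B_1,B_2,B_3$. Complete it with $B_1,B_2$ on the main line and a cap on $B_3$. Lemmas 2 and 3 give the following facts, which also hold with the bars permuted.

- Each strand of the completion contains exactly one node of $B_1$ and one of $B_2$, and these nodes are partitioned among the strands.
- If a strand contains $x$ and $x\to y$, it contains $y$.
- If a strand can travel from $B_1$ to $B_2$, its two nodes are joined in that direction by arrows of $J$ and of the cap.

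For the last fact, take a path crossing the completion and keep the part between its last visit to the center of $B_1$ and its first visit to the center of $B_2$.

*One-way nodes.* The number of incoming nodes on $B_1$ equals the number of outgoing nodes on $B_2$, since both count the one-way strands from $B_1$ to $B_2$. Summing cyclically, $J$ has equally many incoming and outgoing nodes. Each incoming node sends at least one arrow, because its strand crosses $J$.

An outgoing node, say on $B_3$, receives at most one arrow. Otherwise two incoming nodes on $B_1\cup B_2$ would lie in the same strand of the completion. They would be on different bars, and that one-way strand would have both directions. Counting now shows that the arrows between one-way nodes form a perfect matching.

*Two-way nodes.* Each two-way node sends and receives an arrow at $J$, since its strand crosses in both directions. From any node, the arrows of $J$ reach at most one node on each bar: place that bar and the starting bar on the main line of a completion. Thus they reach at most three nodes.

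Every initial and every terminal strongly connected component has at least two nodes. If an initial component led to a different terminal component, four nodes would be reachable from one node. Hence there are no arrows between different components, and each component is a pair or a triple.

*Caps.* Let $x$ be a two-way node of the capped bar $B_3$. We claim that arrows inside the cap lead from $x$ to a different node of $B_3$ if and only if $x$ belongs to a pair at $J$.

Suppose $x$ is paired with a node $y$, say on $B_1$. The strand of $y$ must reach $B_2$, and the arrows of $J$ cannot leave $\{x,y\}$. It must therefore pass through the cap from $x$ to another node of $B_3$.

Suppose instead that $x$ belongs to a triple. Any other two-way node of $B_3$ is strongly connected at $J$ to a node of $B_1\cup B_2$ outside that triple. Reaching it would put two nodes of $B_1$, or two of $B_2$, in one strand. This proves the claim. In the triple case, return from the cap is almost sure because $x$ is recurrent in the completion.

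*The two ends of a bar.* Suppose $x$ belongs to a pair at $J$ and to a triple at the other junction $J'$. Cap the other two bars of $J'$. By the claim, a sequence of arrows from $x$ through $J'$ and these caps meets the bars of $J'$ only in the triple of $x$. But $J'$ and its two caps together form a cap for $J$. The claim applied to $J$ says that some such sequence reaches another node on the bar of $x$, a contradiction. ■

We call nodes in triples *branching* and all other nodes *linear*. No arrow joins the two kinds. A linear node has exactly one partner at each end of its bar.

## V. Construction of the Environments

### A. Tiles and Enclosures

Consider the square lattice with axes $w$ and $w^\perp$, whose points we call *sites*. Split every site into two vertices joined by a central edge. Draw the resulting cubic graph periodically and form its network. The *tile* of a site consists of its two junctions. It has a central bar and four bars shared with neighboring tiles.

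For a connected set $Y$ of sites, let $\mathcal N(Y)$ consist of their tiles and bars. Each bar facing an absent site is closed by a small cap whose shape depends only on the direction.

A finite maze $X$ is made into an environment by *enclosing* it. Choose a nonzero linear functional, a cell $p\in X$ minimizing it, and a unit vector $e$ minimizing it. Block all cells outside $X$ that are adjacent to $X$, except the *opening* $p+e$. Then block any cells cut off from infinity.

The ray from $p$ in direction $e$ stays free. The total perimeter is at most $16|X|$, and contact observations in $X$ change only next to the opening. A translation of length $O(1+\operatorname{diam}X)$ places the whole structure inside $S$.

Apply (P1) to the state $q_0$. If it leads to a bounded closed set, an enclosed bar traps the robot forever with positive probability. Otherwise it leads to some strand $i_0$. By (P2), a robot started at a suitable gate $m_{\pm2N}$ of a central bar then reaches the node of index $i_0$ with positive probability, without leaving the bar. We call this the *initial node*. Whether it is linear or branching depends only on the tile, not on $Y$.

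*Lemma 5 (Linear nodes can be trapped):* If the initial node is linear, there is an environment with finitely many blocked cells in which $\mathbb P(T=\infty)>0$.

*Proof:* In $\mathcal N(Y)$, the partner relation on linear nodes is a graph of degree two. Trace the component of the initial node in one direction. The junctions belonging to a site, including those of its caps, depend only on which neighboring sites lie in $Y$. The tracing is therefore performed by a deterministic finite automaton on $Y$, whose state records the current node relative to the site and the next junction.

By Proposition 1, for some $Y$ and some starting site the tracing visits finitely many sites. The component is then a finite cycle. By Lemma 3, a robot that reaches the initial node visits no center outside this cycle.

Restrict $Y$ to the component of the start in a large box containing the cycle and all blocked sites. Enclose the resulting network. Its opening is near the boundary of the box and is never reached from the initial node. ■

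### B. Rows and Grids

Assume from now on that the initial node is branching. The branching nodes of a tile form *sheets*. Each sheet is a union of two triples and has one node on each of the five bars. We label it by the index of its central node. Lemmas 3 and 4, together with (P2), give two properties.

- **(E1)** Passing to the adjacent tile in direction $e$ changes the label by a permutation $\sigma_e$, with $\sigma_{-e}=\sigma_e^{-1}$. This permutation is independent of the site and of $Y$. Nothing else changes the label, including excursions into caps.
- **(E2)** From any configuration of a sheet, the robot can reach any other configuration of that sheet within the tile and its bars. It does so along a path of bounded length with probability at least a constant $\eta>0$.

Let $I^*$ be the orbit of $i_0$ under the permutations $\sigma_e$. We use two kinds of periodic networks.

*Rows.* Take $Y=\mathbb Z\times\{0\}$ and restrict the labels to one cycle of $\sigma_{(1,0)}$ in $I^*$. Observe the robot whenever it reaches a center shared by two consecutive tiles, other than the last such center. This gives a nearest-neighbor chain on $\mathbb Z$, with the robot's state as phase.

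*Grids.* For large $\ell$, place a *station* at the site $z_1(\ell,4)+z_2(\ell,-4)$ for every $z\in\mathbb Z^2$. From each station draw the two lattice paths with successive corners
$$(0,0),(0,2),(\ell,2),(\ell,4)\qquad\text{and}\qquad(0,0),(2,0),(2,-4),(\ell,-4),$$
relative to that station. Their union $Y_\ell$ induces a subdivision of the square lattice.

Restrict the station labels to the orbit of $i_0$ under the permutations induced by these two paths. Observe the robot whenever it reaches the tile of a station other than the last one. This gives a nearest-neighbor chain on $\mathbb Z^2$, whose phase is the configuration relative to the tile.

In both cases, (E2) shows that every direction has probability at least some $\eta'>0$, whatever the phase. At most $k-1$ prescribed steps bring the label to a fixed element of its orbit. With probability at least $\eta$, the robot then passes through a fixed configuration before its next observed step. Thus (1) holds with
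$$r=k,\qquad\beta=\eta(\eta')^{k-1}/k.\tag{2}$$
Each row chain and each grid chain therefore has a velocity.

*Lemma 6 (Nonzero velocity gives an exponential trap):* Suppose one of these chains has velocity $v\ne0$. Then there is $c>0$ such that, for every large $R$, some environment with finitely many blocked cells and total perimeter at most $R$ has a start $\|p_0\|\le R$ with $\mathbb P(T\ge e^{cR})\ge c$.

*Proof:* Consider a grid first. Let $(\xi,\zeta)$ be orthonormal coordinates for $z$, with $\xi$ along $v$. Keep the stations satisfying
$$0\le\xi\le n,\qquad|\zeta|\le b,$$
and the paths between them, discarding any disconnected corner stations. The width $b$ will be independent of $n$.

By (E1), the same phases describe this pocket. The transition law is unchanged at stations with four neighbors. Away from the two ends, call the remaining stations the *wall*. By (E2), after decreasing $\eta'$ if necessary, each available direction has probability at least $\eta'$ at every station.

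We first show that wall visits are rare. Put $d=\lceil\sqrt2(2G+2)\rceil$, fix a large integer $t$, and take $b=t+d+2$. Suppose the robot starts with $3t\le\xi\le n-3t$.

From the wall, with probability at least $(\eta')^d$, it takes $d$ steps in the lattice direction that most increases its depth $b-|\zeta|$. It leaves the wall at the first step and reaches depth at least $2G+2$. Since $v$ has no $\zeta$-component, the depth plus its corrector is a martingale until the next wall visit.

Subtract $G+1$ from this martingale. It starts at a value at least $1$, is negative at the wall, and is at most $d+j$ after $j\le t$ steps. Optional stopping shows that the gap between wall visits exceeds $j$ with probability at least $(\eta')^d/(d+j)$.

Each gap truncated at $t$ therefore has conditional mean at least $c\log t$. The truncated gaps beginning in $[0,t)$ sum to at most $2t$. Hence the number $V$ of wall visits in $[0,t)$ satisfies $E[V]\le Ct/\log t$.

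The increments of $Z_j+g(\phi_j)-jv$ have norm at most $2+2G$, and have mean zero off the wall. For a sufficiently large fixed $t$,
$$E[\xi(Z_t)-\xi(Z_0)]\ge t\|v\|-2G-(2+2G)E[V]\ge1.\tag{3}$$
For a row, keep a segment of length $n$ extending in the direction of $v$. There is no wall, and (3) follows directly from Lemma 1.

We must also deliver the robot with an appropriate label. For a grid, the initial node already has one. For a row, the definition of $I^*$ provides a fixed finite walk of sites that takes $i_0$ to a label in the required cycle. Add its sites at the end $\xi=0$ and start the robot at the beginning of this walk.

Enclose the network using the functional $\xi$. The opening and the added sites have bounded $\xi$. Fix $\xi_0\ge3t$, independent of $n$, so that they cannot be met within $3t$ observed steps from $\xi\ge\xi_0$.

Let $\lambda=t^{-2}$ and $F_j=e^{-\lambda\xi(Z_{jt})}$. We use (3), the bound $t$ on the displacement, and $e^{-u}\le1-u+u^2$ for $|u|\le1$. They show that $F_j$ does not increase in conditional mean while $\xi_0\le\xi\le n-3t$. If $\xi>n-3t$, then $F_{j+1}\le e^{-\lambda(n-4t)}$. Thus
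$$F_j-je^{-\lambda(n-4t)}$$
is a supermartingale until the first index $\tau$ with $\xi(Z_{\tau t})<\xi_0$.

By (E2), the robot reaches $\xi\ge\xi_0+2/\lambda$ with probability bounded below independently of $n$. Starting there, optional stopping gives
$$\mathbb P(\tau\le e^{\lambda n/2})\le e^{-2}+e^{\lambda n/2-\lambda(n-4t-\xi_0)}<\tfrac12$$
for large $n$. The network has $O(n)$ cells, so $n=\lfloor R/C\rfloor$ proves the result. ■

If every row has zero velocity, long corridors cannot force the robot to choose one exit over another.

*Lemma 7 (Uniform access to all directions):* If all row chains have zero velocity, the constant $\eta'$ for the grid chains can be chosen independently of $\ell$, for large $\ell$.

*Proof:* Each of the four paths at a station consists of a bounded initial part, a straight run of $\ell'=\ell-O(1)$ row tiles, and a bounded final part. Number the shared centers of each run $0,\dots,\ell'$, starting from the station. Call center $0$ its *entrance*.

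Let $G_0$ bound the correctors of all row chains. Optional stopping gives two estimates. From center $1$, the probability of reaching $\ell'$ before $0$ is at most $(1+2G_0)/\ell'$. From center $\lceil2G_0+1\rceil$, it is at least $1/\ell'$.

Let $V\ge1$ count the visits to the four entrances before the next observed grid step. The first estimate gives $\mathbb P(V=j\mid V\ge j)\le C/\ell$, so $E[V]\ge\ell/C$.

Prescribe a direction. Let $A_j$ be the event that the next grid step has this direction and $j\le V\le j+C_1$, where $C_1$ is a large constant. At the $j$th entrance visit, use (E2) to reach center $\lceil2G_0+1\rceil$ of the prescribed run along a bounded path. Then apply the second estimate, and use (E2) for the final part. This gives $\mathbb P(A_j)\ge c\,\mathbb P(V\ge j)/\ell$.

At most $C_1+1$ of the events $A_j$ occur together. The prescribed direction therefore has probability at least $cE[V]/((C_1+1)\ell)$, which is bounded below independently of $\ell$. ■

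## VI. Lower Bound for Finite-State Robots

*Theorem 1 (Trichotomy):* Let Assumption 1, on the reading, hold. For every finite-state robot there is $c>0$ such that at least one of the following holds.

- **(a)** In some environment with finitely many blocked cells, and from some start, $\mathbb P(T=\infty)>0$.
- **(b)** For every large $R$, some environment with finitely many blocked cells and total perimeter at most $R$ has a start $\|p_0\|\le R$ with $\mathbb P(T\ge e^{cR})\ge c$.
- **(c)** Some doubly periodic environment with bounded obstacles has arbitrarily distant starts $p_0$ for which $E[T]=\infty$ and $\mathbb P(T\ge c\|p_0\|^2)\ge c$.

*Proof:* If $q_0$ leads to a bounded closed set in the bar, or if the initial node is linear, Section V-A gives (a). If some row or grid chain has nonzero velocity, Lemma 6 gives (b). Assume that all these velocities vanish.

By Lemma 7 and (2), the constants $\eta'$ and $G$ of the grid chains are independent of $\ell$. Put $\xi=z_1+z_2$ and $\zeta=z_1-z_2$, and let $s=\lceil4G+1\rceil$. Adding correctors and sampling every $s$ observed steps gives martingales $M_j$ and $M'_j$ with
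$$|M_j-\xi(Z_{js})|\le2G,\qquad|M'_j-\zeta(Z_{js})|\le2G.$$
Their increments are bounded by $H=s+4G$.

With conditional probability at least $\kappa=(\eta')^s$, all $s$ steps increase $\xi$, and then $M_j$ increases by at least one. Each increment of $M_j$ thus has conditional variance at least $\kappa$.

Choose $\epsilon\in(0,1)$ with $2\epsilon^2H^2\le\kappa$, and then fix a large $\ell\ge4K/\epsilon$. Let the environment be $\mathcal N(Y_\ell)$, translated so that the origin is free. It is doubly periodic, and each obstacle lies in a bounded face of the grid.

Up to a bounded error, station $z$ lies at a fixed positive multiple of $\ell\xi w+4\zeta w^\perp$. Hence, for a sufficiently large constant $\xi_0$, a robot at a station satisfying
$$\xi\ge\xi_0+\epsilon|\zeta|\tag{4}$$
remains in $S$ throughout its next $s$ observed steps. Let $\tau$ be the first $j$ for which $Z_{js}$ violates (4). Up to that time the actual reading equals the frozen one, and $T\ge\tau$.

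Start in the tile of a station with $\zeta=0$ and $\xi=\xi_1$ large. With positive probability independent of $\xi_1$, the robot reaches the initial node. We condition on this event.

At time $\tau$ we have $\xi_0-s\le\xi<\xi_0+\epsilon|\zeta|$. Therefore $|M_\tau|\le C+\epsilon|M'_\tau|$, with $C$ independent of $\xi_1$. If $E[\tau]$ were finite, the second-moment identity for stopped martingales with bounded increments would give
$$(\xi_1-2G)^2+\kappa E[\tau]\le E[M_\tau^2]\le2C^2+2\epsilon^2\big(4G^2+H^2E[\tau]\big).$$
By the choice of $\epsilon$, this is false for large $\xi_1$. Hence $E[T]=\infty$.

Finally, by Kolmogorov's inequality, with probability at least $1/2$ neither martingale moves by more than $\xi_1/4$ during its first $c\xi_1^2$ steps. On this event (4) continues to hold. Since $\|p_0\|\le C\xi_1$, this proves (c). ■

*Corollary 1:* Under Assumption 1, every finite-state robot satisfies $\mathcal T(R)\ge e^{cR}$ for some $c>0$ and all large $R$.

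*Proof:* In cases (a) and (c), $\mathcal T(R)=\infty$ for large $R$. In case (b), $\mathcal T(R)\ge ce^{cR}$, and we decrease $c$. ■

*Remark 1:* Case (c) uses infinitely many obstacles, as the model of [1] permits. Keeping only those that meet a large ball makes the mean time arbitrarily large, so Corollary 1 also holds with finitely many obstacles. Their total perimeter is then uncontrolled. We claim an exponential bound in the total perimeter only in cases (a) and (b). •

## VII. Upper Bounds and the Effect of Memory

Let $\mathsf M_\theta$ be the Metropolis rule at temperature $\theta$. It proposes a uniform unit step $e$ and, if $p+e$ is free, accepts it with probability $\min\{1,e^{-(f(p+e)-f(p))/\theta}\}$.

The *counter robot* has states $j=0,1,\dots$ and starts in state $0$. In state $j$, it takes one step of $\mathsf M_{\theta_j}$, where $\theta_j=2^{2^j}$. It then increases $j$ by one with probability $\theta_j^{-22}$. This combines a varying temperature [16] with probabilistic counting [17]. Neither rule uses $R$.

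*Theorem 2 (Memoryless and counter robots):* Assume that $f$ is $L$-Lipschitz, that $f(p)\ge f(0)+\mu\|p\|$ for some $\mu>0$, and that the robot reads the differences $f(p+e)-f(p)$. Then, for $R\ge2$, the following hold.

1. The memoryless rule $\mathsf M_1$ has $\mathcal T(R)\le e^{CR}$.
2. The counter robot has $\mathcal T(R)\le CR^{44}$. In each environment and from each start admitted in $\mathcal T(R)$, its counter stays below $\log_2\log_2R+C$ until time $T$ with probability at least $1-C/R$.

*Proof:* Normalize $f(0)=0$. The rule $\mathsf M_\theta$ is reversible with respect to $\pi_\theta(p)=e^{-f(p)/\theta}$, whose total mass is at most $C\theta^2$ for $\theta\ge1$.

Let $r\ge\max\{R,\|p\|\}$. Take a shortest lattice path from $p$ to the origin and detour along the boundaries of the obstacles it meets. Each obstacle has diameter at most $R$. After erasing loops, we obtain a free path in the ball of radius $Cr$, with at most $Cr^2$ edges. The commute-time identity [18] bounds the mean hitting time of the origin by
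$$h_\theta(p)\le C\theta^2r^2e^{Cr/\theta}.\tag{5}$$
Taking $\theta=1$ and $r=R$ proves 1). For $\theta\ge R$, taking $r=\max\{\theta,\|p\|\}$ gives
$$h_\theta(p)\le C\theta^4e^{C\|p\|/\theta}.\tag{6}$$

Run the counter robot without stopping, and let $P_j$ be its position on entering state $j$. The initial law is pointwise at most $e^{LR}\pi_{\theta_0}$. The durations of the stages are independent of the moves, and $\pi_\theta$ increases with $\theta$. By invariance, the law of $P_j$ is at most $e^{LR}\pi_{\theta_{j-1}}$ for $j\ge1$.

Let $j_0$ be the first index with $\theta_{j_0-1}\ge C_2R$, for a large constant $C_2$. Since $\theta_j=\theta_{j-1}^2$, splitting at $\|p\|=\theta_j$ gives, for $j\ge j_0$,
$$E\big[e^{2C\|P_j\|/\theta_j}\big]\le e^{2C}+e^{LR}\sum_{\|p\|>\theta_j}e^{-\mu\|p\|/(2\theta_{j-1})}\le C'.$$

Let $a_j$ be the probability of entering state $j$ before $T$, and let $t_j$ be the expected time spent there before $T$. By (6) and the Cauchy–Schwarz inequality, for $j\ge j_0$,
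$$t_j\le C\theta_j^4a_j^{1/2},\qquad a_{j+1}\le\theta_j^{-22}t_j\le C\theta_j^{-18}.$$
It follows that $t_{j+1}\le C\theta_j^8\theta_j^{-9}=C/\theta_j$.

For $j<j_0$ we use $t_j\le\theta_j^{22}$. Since $\theta_{j_0-1}<(C_2R)^2$, summing gives $E[T]\le CR^{44}$. Finally, $j_0\le\log_2\log_2R+C$ and $a_{j_0+1}\le C/R$. ■

*Corollary 2:* In each of the sensing models (S1) and (S2), every finite-state robot has $\mathcal T(R)\ge e^{cR}$ for large $R$, with $c>0$ depending on the robot. Some memoryless robot has $\mathcal T(R)\le e^{CR}$, and the conclusions of Theorem 2 for the counter robot can also be achieved.

*Proof:* The lower bound is Corollary 1. Signals in (S2) satisfy the hypotheses of Theorem 2. In (S1), the observed signs equal the differences of $|p_1|+|p_2|$, so Theorem 2 applies to that function. ■

*Remark 2:* The exponent $44$ has not been optimized. Theorem 1 does not cover robots with real-valued internal states or exact readings of the absolute intensity. In particular, it does not contradict the conjecture in [1]. It shows that no lattice implementation satisfying Assumption 1 can achieve a polynomial bound on $\mathcal T(R)$ once its entire memory is restricted to a fixed number of bits. •

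## VIII. Conclusion

We have determined the worst-case order of finite-state stochastic source seeking on the planar lattice for two standard sensing models. It is exponential in a common bound on the initial distance and the individual obstacle perimeters. Finite memory can improve on a memoryless rule by at most a constant factor in the exponent, whereas a slowly growing counter gives polynomial time. The reason is that a finite-state robot that cannot be confined forever must either drift into some dead end or lose its drift in some periodic environment. Quantitative bounds in terms of the number of states, and the case of bounded obstacles in higher dimensions, remain open.
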